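# Sharp Sensing Limits for Global Regulation of Triangular Systems with Dynamic Input Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertain triangular systems driven through a nonlinear input perturbation have been globally regulated by measuring their first and last states. We determine when the second sensor can be moved away from the actuator or removed. The uncertain drift terms are measurable in time and have a triangular bound that is linear in $x_2,\dots,x_n$. The input dynamics are minimum phase and satisfy a rate bound. The slope of the input nonlinearity lies between a positive constant and an output-dependent multiple of a known function $\Lambda(|u|)$.

Suppose that $x_1$ and $x_{n-k}$ are measured and that bounded, arbitrarily time-varying delays are allowed. Then all such classes can be globally regulated if and only if $\liminf_{s\to\infty}\Lambda(s)^{k^2-1}/s=0$. Thus $x_{n-1}$ can always replace $x_n$. For $k\ge2$ and input growth $|u|^p$, the condition is $p<k^2/(k^2-1)$. Necessity holds against every causal controller, even one that knows the initial state. Without delays and with $x_1$ as the only measurement, the critical exponent is strictly larger and equals $1+1/(k^2-k)$. The endpoint is left open in that case.

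## I. Introduction

The plants studied in this paper have the form

$$
\begin{aligned}
\dot x_i&=a_i(x_1)x_{i+1}+\phi_i(t,x,x_\Delta),\qquad i=1,\dots,n-1,\\
\dot x_n&=\mu(t,x,\psi,u)+\phi_n(t,x,x_\Delta),\\
\dot\psi&=q_\psi(t,x,\psi,u,x_\Delta,\psi_\Delta,u_\Delta),\qquad y=(x_1,x_m).
\end{aligned}\tag{1}
$$

The scalar control $u$ reaches the triangular subsystem through an uncertain function $\mu$, which depends on the unmeasured state $\psi$ of the input dynamics. A subscript $\Delta$ denotes evaluation at $t-\Delta(t)$. The functions $a_i$ are known, while $\phi_i$, $\mu$, $q_\psi$ and $\Delta$ are not. The integer

$$k=n-m$$

counts the unmeasured states between the second sensor and the actuator. When $m=1$, the output is $y=x_1$. The aim is to drive $x$ and $\psi$ to zero from all initial data.

Krishnamurthy and Khorrami [1], building on [2] and on dual high-gain scaling [3], solved this problem for $m=n$. They assume cascading dominance of the $a_i$ and $|\dot\Delta|\le\bar\Delta<1$. They place the delay in $q_\psi$ and note that it can also be admitted in the $\phi_i$. Their control law uses $x_n$ to close a fast loop around $\mu$. When the input enters with a known gain, $x_1$ alone is enough [3], [4]. Other treatments of unmodeled dynamics include [5]–[7]. These results are sufficient conditions. They do not say whether the input perturbation forces the extra sensor, or where it must be placed.

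We show that the answer is governed by a relation between $k$ and the growth of the input uncertainty. The obstruction differs from that of Mazenc, Praly and Dayawansa [8], in which unmeasured states escape because of superlinear state dependence. In our counterexamples the $x$-equations are linear in $x$, and nothing escapes while $u$ is bounded. Instead, each large control action allows the plant to add an impulse that the sensors cannot yet see, and correcting it requires a still larger action. Exact limits of feedback are known in discrete-time adaptive control [9]–[11]. There too the plant is chosen along the closed-loop trajectory, but the limits concern growth in the state. We know of no earlier necessary and sufficient condition relating sensor location to input uncertainty in (1).

The design uses familiar tools: nested high gains [12], a robust observer gain [13], norm bounds on unmeasured states [14], and switching upon violation of a predicted bound [15]. The conflict between observer speed and noise amplification is also well known [16], [17]. The contribution is to determine its exact cost for (1) and to prove that no nonlinear controller avoids it.

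## II. Notations and Assumptions

**Notations:** $|\cdot|$ is the Euclidean norm, $s_+=\max(s,0)$, and $\mathrm{sat}_D$ is the projection onto $[-D,D]$. The delay is measurable, with values in $[0,h]$ for a known $h\ge0$. For a signal $f$, put $|f|_t=\sup_{[t-h,t]}|f|$. The symbol $\mu$ also denotes the signal $\mu(t,x(t),\psi(t),u(t))$.

The functions $\Gamma,\Lambda:[0,\infty)\to[1,\infty)$ are known, continuous and nondecreasing. The constant $\theta\ge1$ is unknown and depends on the plant. The functions $\phi_i$ and $q_\psi$ need only be measurable in $t$. Initial histories are bounded, and those of $x$ and $\psi$ are continuous. Solutions are assumed to exist locally and to continue while bounded.

**Assumption A1** (upper diagonal terms): Each $a_i$ is continuous and positive.

**Assumption A2** (triangular bound): $|\phi_i|\le\theta\,\Gamma(|x_1|_t)\sum_{j\le i}|x_j|_t$ for $1\le i\le n$.

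**Assumption A3** (input nonlinearity): $\mu$ is $C^1$, and

$$\frac1\theta\le\frac{\partial\mu}{\partial u}\le\theta\,\Gamma(|y|)\Lambda(|u|),\qquad |\mu(t,x,\psi,0)|\le\theta\,\Gamma(|y|).$$

**Assumption A4** (minimum phase): There is a $C^1$, positive definite, radially unbounded function $V(\psi)$, not necessarily known, such that along solutions

$$\dot V\le-V/\theta+\theta\,\Gamma(X)X^2,\qquad X=|x|_t+|\mu|_t .$$

**Assumption A5** (rate bound): Let $Z=X+|\sqrt V|_t$. Along solutions, for every $v\in\mathbb R$,

$$|\mu_t+\mu_x\dot x+\mu_\psi\dot\psi|\le\theta\,\Gamma(Z+|u|_t+|v|)\,Z,$$

where the partial derivatives are evaluated at $(t,x,\psi,v)$.

Let $\mathcal S$ be the class of all plants that satisfy A1–A5 with the given known data. A controller *regulates* $\mathcal S$ if, for every plant in $\mathcal S$ and all initial data, each closed-loop solution extends to $[0,\infty)$, the signals $x,\psi,u$ and the controller state are bounded, and $x,\psi\to0$.

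In the negative results, a *controller measuring* $x_1,\dots,x_m$ is any set of records $(x_1,\dots,x_m,u)$ on intervals $[0,T]$ that is closed under restriction, with $u$ bounded and measurable on each interval. Records may also contain internal variables. A closed-loop solution is a plant solution all of whose initial records belong to this set. This covers causal dynamic, time-varying, switching and infinite-dimensional feedback.

**Theorem 1:**

(a) Let $h\ge0$, and suppose that

$$\liminf_{s\to\infty}\frac{\Lambda(s)^{k^2-1}}{s}=0.\tag{2}$$

Then $\mathcal S$ is regulated by a finite-dimensional, time-varying switching controller that measures only $y$. It switches finitely many times along each solution.

(b) Let $h>0$, $a_i\equiv1$ and $\Gamma(s)=(1+s)^4$, and suppose that (2) fails. Then there is a fixed initial datum with the following property. For every controller measuring $x_1,\dots,x_m$, some plant in $\mathcal S$ has a closed-loop solution from this datum that either cannot be continued to $[0,\infty)$ or has $x_n$ unbounded.

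**Theorem 2:** Let $h=0$ and $k\ge2$.

(a) If $m=1$ and $\liminf_{s\to\infty}\Lambda(s)^{k^2-k}/s=0$, then the conclusion of Theorem 1(a) holds.

(b) Let $a_i\equiv1$ and $\Gamma(s)=(1+s)^4$. If $\Lambda(s)\ge c\,s^{p-1}$ for some $c>0$ and $p>1+1/(k^2-k)$, then the conclusion of Theorem 1(b) holds.

Condition (2) is automatic for $k\le1$, which gives the following.

**Corollary 1:** For each $h\ge0$, the measurement $(x_1,x_m)$ permits regulation for every choice of $a_i$, $\Gamma$ and $\Lambda$ if and only if $m\ge n-1$.

**Remark 1:** For $\Lambda(s)=(1+s)^{p-1}$, the critical values of $p$ are as follows.

| | $k\le1$ | $k=2$ | $k=3$ | $k\ge2$ |
|---|---|---|---|---|
| $h>0$, any $m$ | $\infty$ | $4/3$ | $9/8$ | $k^2/(k^2-1)$ |
| $h=0$, $m=1$ | $\infty$ | $3/2$ | $7/6$ | $1+1/(k^2-k)$ |

For example, take third-order plants observed through $x_1$, with $p=1.4$. The delay-free class can be regulated. Allowing a time-varying delay with any bound $h>0$ makes regulation impossible. $\diamond$

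**Remark 2:** The exponent in (2) arises as follows. Suppose the input gain is at most $\kappa$ and the controller has bandwidth $r$. The observer then needs bandwidth $L\approx\kappa r$. It amplifies the uncertainty in $\dot x_m$ by $L^{k-1}$, which forces $r\gg\kappa^{k-1}$. The control therefore reaches the size $r^{k+1}\gg\kappa^{k^2-1}$. The gain at that amplitude must still be at most $\kappa$. $\diamond$

**Remark 3:** Assumptions A3–A5 are modeled on A4 and A5 of [1], but neither set contains the other. In particular, we bound $\partial\mu/\partial u$ from above, since that bound is the quantity under study. Cascading dominance and a bound on $\dot\Delta$ are not needed. As in [1], regulation means boundedness and convergence. No bound on the transient is claimed. $\diamond$

## III. Control Design and Stability Analysis

**Weighted norms:** A *weight* is a function $\rho:[0,\infty)\to(0,1]$ with $\rho(0)=1$ and $\rho(s)\le e^{t-s}\rho(t)$ for $s\le t$. Write $\|f\|=\sup_{[0,T]}|f|/\rho$, using essential suprema for derivatives. All estimates are uniform in $T$ and $\rho$.

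If $\dot f=-\alpha(t)(f-\omega)+w$ with $\alpha\ge\alpha_0\ge2$, then

$$\|f\|\le|f(0)|+2\|\omega\|+2\|w\|/\alpha_0 .\tag{3}$$

This follows from variation of constants and $\rho(s)\le\rho(t)\exp(\frac12\int_s^t\alpha)$. It requires no upper bound on $\alpha$. We also use that the signal $t\mapsto|f|_t$ has norm at most $e^h(\|f\|+|f|_0)$.

**A feedback block for one chain:** Let $\nu\ge0$, let $a_i(t)\in[\underline a,\bar a]$ be known signals, and let $b(t)\in[\underline a,\kappa]$ be unknown. Consider the chain

$$\dot z_i=a_iz_{i+1}+w_i\quad(0\le i<\nu),\qquad \dot z_\nu=b(v+d)+w_\nu,\tag{4}$$

with the feedback

$$\dot{\hat z}_i=a_i\hat z_{i+1}+g_iL^{i+1}(z_0-\hat z_0)\quad(0\le i\le\nu),\qquad v=-\sum_{i=0}^\nu\gamma_ir^{\nu+1-i}\hat z_i .\tag{5}$$

Here $L=\ell_0\kappa r$, and the term $a_i\hat z_{i+1}$ is absent for $i=\nu$. Put

$$\xi_i=\frac{z_i}{r^i},\qquad \eta_i=\Big(\frac Lr\Big)^{\nu}\frac{z_i-\hat z_i}{L^i},\qquad E=|\xi|+|\eta|,$$

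$$W=\max_i\frac{\|w_i\|}{r^i},\qquad \varepsilon=\frac{\kappa^{(\nu-1)_+}}{r}.$$

**Lemma 1:** There are $g,\gamma,\ell_0,r_0,C$, depending only on $\nu,\underline a,\bar a$, such that for all $\kappa\ge1$ and $r\ge r_0$,

$$\|E\|+\frac{\|v\|}{r^{\nu+1}}\le C\Big(E(0)+\varepsilon W+\frac{\|d\|}{r^{\nu+1}}\Big).\tag{6}$$

If $d$ is absolutely continuous, then also

$$\|v+d\|\le C\Big(r^{\nu+1}\big(E(0)+\varepsilon W\big)+|d(0)|+\|\dot d\|/r\Big).\tag{7}$$

If $z_0(0)=0$ and $\hat z(0)=0$, then $E(0)\le C\varepsilon|z(0)|$.

*Proof.* We first find $\gamma$ with positive entries such that, for large $r$ and every $b\ge\underline a$, the system

$$\dot\xi_i=ra_i\xi_{i+1}+\tilde w_i\quad(i<\nu),\qquad \dot\xi_\nu=-rb(\gamma^T\xi-\omega)+\tilde w_\nu$$

satisfies

$$\|\xi\|\le C\big(|\xi(0)|+\|\omega\|+\|\tilde w\|/r\big).\tag{8}$$

For $\nu=0$ this is (3). Suppose $\gamma'$ works for $\nu-1$. Put $\xi'=(\xi_0,\dots,\xi_{\nu-1})$, $s=\xi_\nu+\gamma'^T\xi'$ and $\gamma=\sigma(\gamma',1)$. The $\xi'$-system has the same form, with $a_{\nu-1}$ and $s$ in place of $b$ and $\omega$. Hence $\|\xi\|\le C(|\xi(0)|+\|s\|+\|\tilde w\|/r)$. Moreover,

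$$\dot s=-r\sigma b(s-\omega/\sigma)+O(r|\xi|+|\tilde w|).$$

Applying (3) and fixing $\sigma$ large proves (8).

For the observer we use Dayawansa's lemma [13]. It provides $g$ and $P>0$ such that

$$P(A-gC_0)+(A-gC_0)^TP\le-I,\qquad C_0=[1,0,\dots,0],\tag{9}$$

for every $A$ whose superdiagonal entries lie in $[\underline a,\bar a]$ and whose other entries vanish. The vector $\eta$ obeys a linear equation with matrix $L(A-gC_0)$. Its forcing is at most $C(L/r)^\nu W\rho+|b(v+d)|/r^\nu$. For large $r$, therefore,

$$|\eta(t)|\le Ce^{-cLt}|\eta(0)|+C\rho(t)\left[\Big(\frac Lr\Big)^{\nu-1}\frac Wr+\frac{\|b(v+d)\|}{Lr^\nu}\right],\tag{10}$$

with $C$ and $c>0$ independent of $\ell_0\ge1$. The last fraction is at most $\|v+d\|/(\ell_0r^{\nu+1})$.

By (5), $v/r^{\nu+1}=-\gamma^T\xi+O(|\eta|)$. Apply (8) with $\omega=d/r^{\nu+1}+O(|\eta|)$, insert the result into (10), and fix $\ell_0$ large enough to absorb $\|\eta\|$. This proves (6).

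For (7), replace $\xi_0$ by $\xi_0-d/(\gamma_0r^{\nu+1})$. This removes $d$ from the feedback and adds the forcing $-\dot d/(\gamma_0r^{\nu+1})$ to the first equation. The same combination of (8) and (10) gives (7). The last assertion follows from the definitions. ∎

**Controller for given bounds:** Fix $\theta$ and $R\ge1$. Suppose for now that the plant satisfies A2–A5 with this $\theta$, and that the initial histories of $|x|$, $\sqrt V$ and $|\mu|$ are at most $R$. Let $\underline a\le1/\theta$ and $\bar a$ bound the $a_i$ on $|x_1|\le R+1$. The controller has three parts.

1. The reference $\bar x$ satisfies $\dot{\bar x}=-\bar x$ and $\bar x(0)=x_1(0)$.
2. If $m=1$, put $\alpha=\bar x$. Otherwise let $\dot\alpha=v^o$ and $\alpha(0)=x_m(0)$. Here $v^o$ is the output of an *outer* block (5), with coefficients $a_1,\dots,a_{m-1}$, $\kappa=1$ and gain $r_o$, fed by $x_1-\bar x$.
3. An *inner* block (5), with coefficients $a_m,\dots,a_{n-1}$, is fed by $z_0=x_m-\alpha$. Its output $v$ defines

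$$u=\zeta+v,\qquad\dot\zeta=2(\mathrm{sat}_D(u)-\zeta),\qquad\zeta(0)=0 .\tag{11}$$

Both observers start at zero. Let $\varpi$ collect all controller states except $\zeta$.

**Proposition 1:** Under (2), the gains, the level $D$ and a constant $M$ can be chosen from $\theta$, $R$ and the known data so that

$$|y(t)|+|\varpi(t)|\le Me^{-t/(4\theta)}\qquad(t\ge0).\tag{12}$$

The proof occupies the next four paragraphs. Constants $C$ may depend on $\theta$, $R$ and the known data, but not on the inner parameters $\varepsilon,\kappa,r$. Constants $M$ may depend on those parameters as well.

**Outer loop:** Work on an interval where $|x_1|\le R+1$. Let $R_*$ bound the preceding history of $x$ and the initial values of $\bar x$, $\alpha$ and the outer observer. At time zero we may take $R_*=R$.

For $m\ge2$, the vector $(x_1-\bar x,x_2,\dots,x_{m-1},\alpha)$ obeys (4) with $\nu=m-1$, $b=1$ and $d=0$. Its disturbances are $\phi_1,\dots,\phi_{m-1}$, the term $\bar x$ in the first equation, and $a_{m-1}z_0$ in the equation for $x_{m-1}$. By A2,

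$$W^o\le C(R_*+\|E^o\|+\|z_0\|),$$

with $C$ independent of $r_o$. For large $r_o$, (6) yields

$$\|E^o\|\le C\big(E^o(0)+(R_*+\|z_0\|)/r_o\big).$$

At time zero, $E^o(0)\le CR/r_o$. Fix $r_o$ so large that $|x_1-\bar x|\le1/2$ as long as $|z_0|\le1$. With $r_o$ fixed,

$$\|(x_1,\dots,x_m)\|+\|\dot\alpha\|\le C(R_*+\|z_0\|),\tag{13}$$

and the outer controller states obey the same bound. For $m=1$, (13) is immediate and $x_1-\bar x=z_0$.

Let $Y$ be the bound on $|y|$ given by (13) when $\rho\equiv1$, $R_*=R$ and $|z_0|\le1$. Set $D=\theta^2\Gamma(Y)$.

**Inner loop and choice of gains:** Define $u^*(t)$ by $\mu(t,x,\psi,u^*)=0$, and put $d=\zeta-u^*$. When $|y|\le Y$, A3 gives $|u^*|\le D$ and

$$\mu=b(v+d),\qquad 1/\theta\le b\le\theta\,\Gamma(Y)\Lambda(\max(|u|,D)).$$

Since $|\zeta|\le D$, we have $|d|\le2D$.

Thus $z=(z_0,x_{m+1},\dots,x_n)$ obeys (4) with $\nu=k$, $w_0=\phi_m-\dot\alpha$ and $w_i=\phi_{m+i}$ for $i\ge1$. By A2 and (13), $W\le C(R_*+\|E\|)$. If $\varepsilon$ is small and $b\le\kappa$, then (6) gives

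$$\|E\|+\frac{\|v\|}{r^{k+1}}\le C\Big(E(0)+\varepsilon R_*+\frac{\|d\|}{r^{k+1}}\Big).\tag{14}$$

Fix $\varepsilon$ small enough for this step and for the finitely many steps below. Each requirement has the form $C\varepsilon\le1$. Then choose $\kappa$ so that

$$r=\kappa^{(k-1)_+}/\varepsilon,\qquad\kappa\ge\theta\,\Gamma(Y)\Lambda(r^{k+1}).\tag{15}$$

For $k\le1$ this is immediate. For $k\ge2$, put $s=r^{k+1}$. The inequality becomes

$$\varepsilon^{k+1}s\ge\big(\theta\,\Gamma(Y)\Lambda(s)\big)^{k^2-1},$$

which has a solution by (2).

Consider the maximal interval on which $|x_1|\le R+1$, $|z_0|\le1$ and $|u|\le r^{k+1}$. There $b\le\kappa$, since $r^{k+1}\ge1/\varepsilon\ge D$. With $\rho\equiv1$, the right side of (14) is at most $C\varepsilon$. Hence

$$|z_0|\le\tfrac12,\qquad|u|\le\tfrac12r^{k+1},\qquad|x_1|\le R+\tfrac12 .$$

The interval is therefore $[0,\infty)$. Using A4 as well, all signals are bounded by $M$.

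**A bound independent of the gains:** Apply (13) and (14) with $\rho=\max(e^{-t},r^{-k-1})$. The right side of (14) is at most $C$. For $t\ge(k+1)\ln r$, it follows that $|x|+|u|\le C$, and then $b+|\mu|\le C$.

By A4, there is a time $T_1$, depending only on the design parameters, after which $Z+|u|_t\le C$. Implicit differentiation and A5 give

$$|\dot u^*|\le CZ\qquad(t\ge T_1).\tag{16}$$

**Exponential convergence:** Restart the estimates at $T_1$, with weight $e^{-(t-T_1)/(4\theta)}$. All initial values are at most $M$. From (13) and (14),

$$\|E\|\le M+C\|d\|/r^{k+1},\qquad\|x\|\le M+C\varepsilon\|d\|.$$

Since $u-u^*=v+d$, (7) gives

$$\|u-u^*\|\le M+C\varepsilon(\|d\|+\|\dot d\|).$$

Now $|\mu|\le C|u-u^*|$, and A4 gives $\|Z\|\le M+C(\|x\|+\|\mu\|)$. Therefore

$$\|Z\|+\|u-u^*\|\le M+C\varepsilon(\|d\|+\|\dot d\|).\tag{17}$$

On the other hand,

$$\dot d=-2d+2(\mathrm{sat}_D(u)-u^*)-\dot u^*,\qquad|\mathrm{sat}_D(u)-u^*|\le|u-u^*|.$$

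By (3) and (16), $\|d\|+\|\dot d\|\le M+C(\|Z\|+\|u-u^*\|)$. For small $\varepsilon$, combining this with (17) gives $\|d\|\le M$. Then (13) and (14) give (12). ∎

**Switching logic and proof of Theorem 1(a):** Mode $j=1,2,\dots$ starts at time $t_j$, with $t_1=0$. It makes the guess that $\theta\le j$ and that the initial histories of $|x|$, $\sqrt V$ and $|\mu|$ are at most $j$.

Under this guess, the measured supremum of $|y|+|u|$ up to $t_j$ bounds $|\mu|$ by A3. It then bounds $x$ by A2 and Gronwall's inequality, and $V$ by A4. Let $R_j\ge1$ be the resulting known bound for the histories at $t_j$.

Start the controller of Proposition 1 with parameters $(j,R_j)$. Enlarge its constant $M_j$, if necessary, to exceed $|y|+|\varpi|$ at $t_j$. Pass to the next mode when

$$|y|+|\varpi|=2M_je^{-(t-t_j)/(4j)} .$$

Within each mode, $y$, $\varpi$ and $u$ are bounded, so A2–A4 exclude finite escape. Once the guess is correct, Proposition 1 excludes another switch. Thus there is a last mode, although its guess need not be correct.

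In that mode $y$, $\varpi$ and $v$ decay exponentially. Since $|\dot\zeta|\le2|v|$, the control converges to a limit $u_\infty$. By A3, $\mu$ is bounded.

To treat $x$, put $\xi_i=x_i/L^{i-1}$ for an arbitrary large $L$, and use (9) in dimension $n$. We have

$$\dot\xi=L(A-gC_0)\xi+Lgx_1+\Phi,\qquad|\Phi|\le C|\xi|_t+|\mu|/L^{n-1},$$

with $C$ independent of $L$. For large $L$, this first shows that $\xi$ is bounded. Since $x_1\to0$, it then gives $\limsup|\xi|\le C/L^n$. Hence $\limsup|x|\le C/L$ for every large $L$, so $x\to0$.

By A4, $\psi$ is bounded. By A5, the function $t\mapsto\mu(t,x,\psi,u_\infty)$ is Lipschitz, and by A3 it differs from the signal $\mu$ by $o(1)$. Its integral over $[t,t+s]$ tends to zero for each fixed $s$, because $x_n$ and $\phi_n$ tend to zero. Thus $\mu\to0$, and A4 gives $\psi\to0$. ∎

**The delay-free case and proof of Theorem 2(a):** Without delay, the uncertainty in $\dot x_1$ vanishes when $x_1=0$. We exploit this by starting the feedback just after a zero of $x_1$. Fix $\theta$ and $R$ as before, and put $G=\theta\Gamma(R+1)$ and $D=\theta G$.

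*Phase 1.* If $x_1(0)=0$, skip this phase. Otherwise assume, by symmetry, that $x_1(0)>0$. Apply a constant $u=-U_0$, with $U_0\ge2D$, until $x_1=0$. While $|x_1|\le R+1$, we have $-\mu\ge U_0/(2\theta)$. Define

$$F_n=\int_0^t(-\mu),\qquad F_i=\int_0^ta_iF_{i+1},\qquad\tilde x_i=x_i-x_i(0)+F_i .$$

The $F_i$ are nondecreasing, and $F_j\le F_i$ for $j\le i$ when $\bar at\le1$.

Put $\sigma_i=(n+1-i)/(2n)$. As long as $|\tilde x_j|\le1+\sigma_jF_j$ for all $j$, integration gives

$$|\tilde x_i|\le\sigma_{i+1}F_i+(\bar a+nG)(R+1)t+2nGtF_i<1+\sigma_iF_i$$

for $t\le t_*$, where $t_*>0$ is independent of $U_0$. Hence $x_1<R+1-F_1/2$ up to $t_*$ or the first zero of $x_1$. Since $F_1(t)\ge\underline a^{n-1}U_0t^n/(2\theta\,n!)$, a fixed large $U_0$ produces a zero before $t_*$. At that time $|x|\le C$.

*Phase 2.* Run the inner observer from $\hat z=0$, with $z=x$, for a time $1/r$, and apply $u=0$. During this time $|\mu|+|x|\le C$ and $|x_1|\le C/r$. Thus $|\xi|+W\le C/r$. Estimate (10), with $\mu$ in place of $b(v+d)$, shows that at the end of the phase

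$$|\eta|\le Ce^{-cL/r}(L/r)^{k-1}/r+C\varepsilon/r+C/(Lr^k)\le C/r .$$

*Phase 3.* Apply (11) with $\alpha=\bar x=0$. There is neither a history term nor a reference term, so (14) holds with $R_*=0$ and $E(0)\le C/r$. As long as $b\le\kappa$ and $|x_1|\le R+1$, it gives $|x_1|\le C/r$ and $|u|\le C_1r^k$, with $C_1\ge D$ independent of the gains.

We may therefore replace the inequality in (15) by $\kappa\ge G\Lambda(2C_1r^k)$. Since $r^k=\kappa^{k^2-k}/\varepsilon^k$, the hypothesis provides such a $\kappa$. The rest of the proof of Proposition 1 is unchanged.

The switching argument also applies, with the additional rule that a mode is abandoned if Phase 1 lasts until $t_*$. ∎

## IV. Construction of Destabilizing Plants

**The family of plants:** Let $k\ge2$ and $1<p\le2$. Consider

$$
\begin{aligned}
\dot x_i&=x_{i+1}+x_i\qquad(i<n,\ i\ne m),\\
\dot x_m&=x_{m+1}+x_m+\delta(t)\,x_m(t-\Delta(t)),\\
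\dot x_n&=x_n+u+\chi(\psi)\beta(t,u),\qquad\dot\psi=-\psi+|x_n| .
\end{aligned}\tag{18}
$$

The function $\chi:\mathbb R\to[0,1]$ is fixed and smooth, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. The uncertain data are measurable functions $|\delta|\le1$ and $0\le\Delta\le h$, and a $C^1$ function $\beta$ satisfying

$$\beta=0\ \text{ for }|u|\le1,\qquad0\le\beta_u\le2|u|^{p-1},\qquad|\beta_t|\le16\pi^2u^4 .\tag{19}$$

Take $\mu=u+\chi\beta$ and $V=\psi^2$. These plants satisfy A1–A5 with $a_i\equiv1$, $\Gamma(s)=(1+s)^4$ and one common $\theta$, provided $\Lambda(s)\ge cs^{p-1}$.

Fix a controller. We may assume that all its closed-loop solutions from the chosen initial datum continue to $[0,\infty)$, since otherwise the conclusion already holds.

A *stage* at time $t_j$ is a plant (18) whose uncertain data vanish after $t_j$, together with a closed-loop solution on $[0,t_j]$. A continuation of this solution for the same plant is called *free*. Along it, $f(s)=e^{-s}x_m(t_j+s)$ satisfies

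$$f^{(i)}=e^{-s}x_{m+i}\quad(0\le i\le k),\qquad f^{(k+1)}=e^{-s}u .\tag{20}$$

We pass from one stage to the next by retaining part of a free continuation and possibly changing the plant on a final subinterval, called a *window*. In both constructions, $|x_n|\ge3$ outside the windows, and the windows have total length less than one. Take $\psi(0)=3$. Then $\min(\psi,3)$ can decrease only on windows, where $\dot\psi\ge-\psi$. Hence $\psi\ge3/e>1$, and we may set $\chi=1$ throughout.

**An impulse hidden from the sensors:**

**Lemma 2:** Let $J$ be a compact interval in a free continuation. Suppose that $|J|\le T$, that $\int_J|u|\ge M$, and that $|x_m|_t\ge N$ on $J$. Let $K'\ge1$ satisfy

$$M\ge2\pi T,\qquad16K'\le M^pT^{1-p},\qquad(32K')^k\le N(M/T)^{p(k-1)} .\tag{21}$$

Then there are a window $I=[t'-\tau,t']\subset J$, a sign $\pm$, and numbers $q_1,\dots,q_k$ with

$$\tau\le32K'(T/M)^p,\qquad q_k=1,\qquad0\le q_i\le\tau^{k-i},$$

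such that the following holds. For each $\lambda\in[0,K']$, a change of the plant on $I$ gives a stage at $t'$ with the same record and with $x_{m+i}(t')$ replaced by $x_{m+i}(t')\pm\lambda q_i$. The added function $\beta$ vanishes for $|u|\le M/(2\pi T)$.

*Proof.* Let $U\ge M/T$ be the mean of $|u|$ on $J$. By symmetry, assume that the mean of $u_+$ is at least $U/2$.

Put $\tau_0=K'(4/U)^p$. The second condition in (21) gives $\tau_0\le|J|$. Divide $J$ into equal intervals of length $\tau\in[\tau_0,2\tau_0]$. One of them, $I=[t'',t']$, has $\int_Iu_+\ge U\tau/2$. On its interior define

$$\omega(t)=\frac{U\tau}{4\pi\sqrt{(t-t'')(t'-t)}},\qquad\beta(t,u)=\sigma\,(u-\omega(t))_+^p,\qquad0\le\sigma\le1,$$

and extend $\beta$ by zero.

We have $\omega\ge U/(2\pi)\ge1$, and $\omega\to\infty$ at the endpoints. Also $|\dot\omega|\le8\pi^2\omega^3/(U^2\tau)$ and $U^2\tau\ge1$. Hence $\beta$ is $C^1$ and satisfies (19). Since $\int_I\omega=U\tau/4$, Jensen's inequality gives

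$$\int_I(u(t)-\omega(t))_+^p\,dt\ge\tau(U/4)^p\ge K' .$$

Keep $u$ and $x_1,\dots,x_m$ unchanged. The changes in the remaining states are

$$\tilde x_{m+i}(t)=\int_{t''}^te^{t-s}\frac{(t-s)^{k-i}}{(k-i)!}\,\beta(s,u(s))\,ds,\qquad1\le i\le k .$$

They are linear in $\sigma$. Choose $\sigma\le1$ so that $\tilde x_n(t')=\lambda$. Then $0\le\tilde x_{m+i}\le\lambda\tau^{k-i}$ on $I$. In particular, the third condition in (21) gives $\tilde x_{m+1}\le K'\tau^{k-1}\le N$.

On $I$, let $\Delta(t)$ be the smallest delay for which $|x_m(t-\Delta(t))|=|x_m|_t$. This choice is measurable. Set

$$\delta(t)=-\tilde x_{m+1}(t)/x_m(t-\Delta(t)) .$$

Then $|\delta|\le1$, and the equation for $x_m$ holds with its original solution. The record is unchanged, so the modified trajectory is a closed-loop solution. ∎

**Passage to one plant:** Suppose we construct nested stages with $|x_n(t_j)|\to\infty$, and the ratios $M/T$ used in Lemma 2 tend to infinity if there are infinitely many windows. The added functions $\beta$ have disjoint time supports, and their sum is locally finite in $(t,u)$. The sum is therefore $C^1$ and satisfies (19). The union of the stages is a closed-loop solution of a single plant (18), and $x_n$ is unbounded along it. It remains to construct such stages.

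**Proof of Theorem 1(b):** Failure of (2) implies that $k\ge2$ and $\Lambda(s)\ge cs^{p-1}$, where $p=k^2/(k^2-1)$. We may assume $h\le1$. Below, $c$ and $C$ depend only on $k$ and $h$.

Choose a large $N_0$, and then a much larger $K_0$. Take a constant initial history with $x_m=N_0$ and $x_n=K_0$. We construct stages with

$$|x_n(t_j)|\ge K_j=e^{jh/2}K_0 .$$

We also ensure that the window used at step $j$, if any, has length at most $CK_j^{-\epsilon}$, where $\epsilon=1/(2k^2-2)$.

Write $K=K_j$ and $c_0=1-e^{-h/2}<1/2$, and measure time from $t_j$. If $\int_0^h|u|\le c_0K$, then (20) gives $|x_n(t_j+h)|\ge e^{h/2}K$. This is the next stage. Otherwise choose $S<h$ with $\int_0^S|u|=c_0K$. In either case, $|f^{(k)}|\ge K/2$ on the interval considered.

On that interval we have the standard sublevel estimate

$$\operatorname{meas}\{s:|f(s)|\le N\}\le C(N/K)^{1/k}.\tag{22}$$

Indeed, a compact set of measure $w>0$ contains $k+1$ points at mutual distances at least $w/(2k)$. Their divided difference gives $K\le CN/w^k$.

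It follows that, up to the end of the present interval, the set of positive times at which $|x_m|<N_0$ has measure at most

$$C\sum_{j\ge0}\big[(N_0/K_j)^{1/k}+K_j^{-\epsilon}\big].$$

This is less than $h$ for large $K_0$. Together with the initial history, it shows that $|x_m|_t\ge N_0$ throughout. Also, (22) gives $\max_{[0,s]}|f|\ge cKs^k$. Thus

$$|x_m|_{t_j+s}\ge\max(N_0,cKs^k)\qquad(0\le s\le S).\tag{23}$$

Put $\ell=(N_0/K)^{1/k}\le1$. Intersect $[0,S]$ with $[0,\ell]$ and with $[2^{i-1}\ell,2^i\ell]$, $i\ge1$, to obtain intervals $J_0,J_1,\dots$. Since $\sum_i2^{-i/(2k)}<\infty$, one of them satisfies the hypotheses of Lemma 2 on $J$ with

$$M=c\,2^{-i/(2k)}K,\qquad T=2^i\ell\le2,\qquad N=c\,2^{ik}N_0 .$$

Using $p(k-1)=k^2/(k+1)$, we obtain

$$N(M/T)^{p(k-1)}\ge c\,2^{ik/(2k+2)}K^kN_0^{1/(k+1)} .$$

For large $N_0$, the third condition in (21) therefore holds with $K'=4K$.

Next, $2^i\le2K^{1/k}$. Hence $M\ge cK^{1-1/(2k^2)}$ and $M^p\ge cK^{1+\epsilon}$. For large $K_0$, the other two conditions in (21) follow. We also get $\tau\le CK^{-\epsilon}$, and $M/T\to\infty$ with $K$.

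One of the choices $\lambda=0$ and $\lambda=4K$ now gives $|x_n(t')|\ge2K\ge K_{j+1}$. This completes the induction. ∎

**Keeping the zeros of the output simple:** For $h=0$, the available uncertainty is only $|x_m(t)|$, and (23) is lost. We use the freedom in $\lambda$ to prevent nearly multiple zeros of $x_m$. The next lemma is a one-variable estimate of the quantitative Sard type introduced by Yomdin [18].

**Lemma 3:** Let $P$ and $Q$ be real polynomials of degree at most $k$. Suppose that $s^k/k!\le Q(s)\le es^k$ and $|Q'(s)|\le es^{k-1}$ for $s\ge\ell>0$. For every $K>0$ there is $\lambda\in[0,K]$ such that

$$\frac{|P+\lambda Q|}{s}+|P'+\lambda Q'|\ge cKs^{k-1}\qquad(s\ge\ell),$$

where $c>0$ depends only on $k$.

*Proof.* Put $g=P/Q$ and $H=P'Q-PQ'$. Then $\deg H\le2k-2$. Suppose that, for some $\lambda$ and some $s\ge\ell$, the left side is at most $\sigma s^{k-1}$. Then $|g(s)+\lambda|\le C\sigma$, and $s$ belongs to

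$$\mathcal E=\{s\ge\ell:|H(s)|\le2e\sigma s^{2k-1}\}.$$

The polynomial $\tilde H(z)=z^{2k-1}H(1/z)$ vanishes at zero. In the variable $z=1/s$, the set $\mathcal E$ consists of at most $4k$ intervals on which $|\tilde H|\le2e\sigma$. On one with endpoints $z_1\le z_2$, the variation of $g$ is at most

$$C\int_{z_1}^{z_2}|\tilde H(z)|\,\frac{dz}{z} .$$

If $z_1\ge z_2/2$, this is at most $C\sigma$. Otherwise, equivalence of norms on polynomials gives $|\tilde H(z)|\le C\sigma z/z_2$ on $[0,z_2]$, and the same bound follows.

The offending values of $\lambda$ are thus covered by at most $4k$ intervals of length $C\sigma$. Take $\sigma=cK$ with $c$ small. ∎

**Proof of Theorem 2(b):** By decreasing $p$, assume that $1+1/(k^2-k)<p<k/(k-1)$. Choose $\epsilon>0$ so small that $3\epsilon<p-1$ and

$$e_*:=1+p(k-1)-(1+\epsilon)\frac{k-p(k-1)}{k-1}>k(1+\epsilon).\tag{24}$$

This is possible because, at $\epsilon=0$, we have $e_*=pk-1/(k-1)>k$. Constants now depend only on $k$, $p$ and $\epsilon$.

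Associate with a stage the polynomial $P(s)=\sum_{i=0}^kx_{m+i}(t_j)s^i/i!$. We maintain numbers $K\ge K_0$ and $0<\ell\le1$ such that

$$\frac{|P(s)|}{s+\ell}+|P'(s)|\ge K(s+\ell)^{k-1}\quad(s\ge0),\qquad K\ell^{k-1}\ge K^{-\epsilon}.\tag{25}$$

Start with $P(s)=K_0(s+1)^k$ and $\ell=1$, where $K_0$ is large. Each step will multiply $K$ by at least $e/2$.

Measure time from $t_j$, and let $P_t$ be the degree-$k$ Taylor polynomial of $f$ at $t$. By (20),

$$P_t(s)=P(s)+\int_0^t\frac{(s-v)^k}{k!}e^{-v}u(v)\,dv .$$

As long as $\int_0^t|u|\le K/4$, we therefore have

$$\frac{|P_t(s)|}{s+\ell}+|P_t'(s)|\ge\frac K2(s+\ell)^{k-1}\qquad(s\ge t).\tag{26}$$

Letting $s\to\infty$ shows that $|f^{(k)}(t)|\ge K/3$. In particular, $|x_n|\ge K/3$.

If $\int_0^1|u|\le K/4$, take the next stage at $t_j+1$. Its polynomial is $eP_1(s+1)$, which satisfies (25) with parameters $(eK/2,1)$.

Otherwise choose $S<1$ with $\int_0^S|u|=K/4$. We proceed in two steps.

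*Locating a window.* Divide $[0,S]$ into intervals on which $t+\ell\in[T_0,2T_0]$, with $T_0\in\{\ell,2\ell,4\ell,\dots\}$ and $T_0\le2$. By (25), there are at most $C\ln K$ of them. One, denoted $J^*$, has $\int_{J^*}|u|\ge M_0=cK/\ln K$.

Put $A=KT_0^k/4$. By (26) with $s=t$, we have $|f'|\ge A/T_0$ at points of $J^*$ where $|f|\le A$. Also, $f$ takes each value at most $k$ times, because $f^{(k)}\ne0$. Consider the subsets of $J^*$ given by

$$E_0=\{|f|\ge A\},\qquad E_i=\{2^{-i}A\le|f|\le2^{1-i}A\}\quad(i\ge1).$$

They cover $J^*$ except for finitely many points. Each $E_i$ has at most $C$ components, and each component has length at most $2^{-i}T_0$. Some component $J$ therefore satisfies the hypotheses of Lemma 2 on $J$ with

$$M=c\,2^{-i(1-1/p)}M_0,\qquad T=2^{-i}T_0,\qquad N=2^{-i}A .$$

These values give $M/T\ge cM_0/T_0$ and $M^pT^{1-p}\ge cM_0^p$. Using $T_0\ge\ell\ge K^{-(1+\epsilon)/(k-1)}$, they also give

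$$N(M/T)^{p(k-1)}\ge c\,2^{i(k-2)}KT_0^{k-p(k-1)}M_0^{p(k-1)}\ge cK^{e_*}(\ln K)^{-k}.$$

By (24), condition (21) holds with $K'=K^{1+\epsilon}$ when $K_0$ is large. The window has length

$$\tau\le CT_0K^{1+\epsilon-p}(\ln K)^p\le T_0K^{-2\epsilon}.$$

*Choosing the impulse.* Define $\ell'$ by $K'\ell'^{\,k-1}=KT_0^{k-1}/20$. For large $K_0$, we have $\tau\le\ell'\le\min(T_0,1)$.

Let $t\in J^*$ be the end of the window. The new polynomial is $\tilde P\pm\lambda Q$, where

$$\tilde P(s)=e^tP_t(t+s),\qquad Q(s)=\sum_{i=1}^kq_is^i/i! .$$

Since $q_k=1$ and $0\le q_i\le\ell'^{\,k-i}$, Lemma 3 applies on $s\ge\ell'$. It provides $\lambda\in[0,K']$ for which the first inequality in (25) holds on that range, with parameters $(cK',\ell')$.

For $0\le s\le\ell'$, inequality (26) and $\ell'\le T_0\le t+\ell$ give

$$\frac{|\tilde P(s)|}{s+\ell'}+|\tilde P'(s)|\ge\frac12KT_0^{k-1}.$$

Adding $\pm\lambda Q$ changes the left side by at most $5K'\ell'^{\,k-1}=KT_0^{k-1}/4$. The remainder is at least $5K'\ell'^{\,k-1}\ge cK'(s+\ell')^{k-1}$. Thus the first inequality in (25) holds for all $s\ge0$.

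Finally, with this constant $c$ and large $K_0$,

$$cK'\ell'^{\,k-1}\ge\frac c{20}K^{-\epsilon}\ge(cK')^{-\epsilon},\qquad cK'\ge\frac e2K .$$

This restores (25). The numbers $K$ grow at least geometrically, so the windows have total length less than one for large $K_0$. Both $|x_n(t_j)|$ and the ratios $M/T$ tend to infinity. Passage to one plant completes the proof. ∎

## V. Conclusion

For the classes defined by A1–A5, the need for a second sensor depends on its distance from the actuator and on the growth of the input uncertainty. With bounded, arbitrarily time-varying delays, condition (2) is necessary and sufficient. Without delay and with $x_1$ alone, the critical exponent is $1+1/(k^2-k)$. In both settings, a second sensor at $x_{n-1}$ or $x_n$ handles every growth rate, and no other location does.

Three questions remain open. The first is the endpoint $p=1+1/(k^2-k)$ without delay. The second is the exact exponent without delay for $m\ge2$, and the third is the exact exponent for constant or slowly varying delays. In the last two cases the theorems place it between $k^2/(k^2-1)$ and $1+1/(k^2-k)$.

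## References

[1] P. Krishnamurthy and F. Khorrami, "Global stabilization of triangular systems with time-delayed dynamic input perturbations," *Proc. IEEE Int. Carpathian Control Conf.*, 2017; arXiv:1704.05936.

[2] P. Krishnamurthy and F. Khorrami, "Multiple-dynamic-scaling output-feedback control for uncertain strict-feedback-like systems with input unmodeled dynamics," *Proc. American Control Conf.*, pp. 2685–2690, 2015.

[3] P. Krishnamurthy and F. Khorrami, "Dynamic high-gain scaling: state and output feedback with application to systems with ISS appended dynamics driven by all states," *IEEE Trans. Automatic Control*, vol. 49, pp. 2219–2239, 2004.

[4] P. Krishnamurthy and F. Khorrami, "Matrix pencil based on-line computation of controller parameters in dynamic high-gain scaling controllers for strict-feedback systems," arXiv:2206.03195, 2022.

[5] L. Praly and Y. Wang, "Stabilization in spite of matched unmodeled dynamics and an equivalent definition of input-to-state stability," *Math. Control Signals Systems*, vol. 9, pp. 1–33, 1996.

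[6] L. Praly and Z.-P. Jiang, "Further results on robust semiglobal stabilization with dynamic input uncertainties," *Proc. IEEE Conf. Decision and Control*, pp. 891–896, 1998.

[7] I. Karafyllis and M. Krstic, "Partial-state DADS control for matched unmodeled dynamics," *Automatica*, vol. 188, 112930, 2026.

[8] F. Mazenc, L. Praly, and W. P. Dayawansa, "Global stabilization by output feedback: examples and counterexamples," *Systems & Control Letters*, vol. 23, pp. 119–125, 1994.

[9] L. Guo, "On critical stability of discrete-time adaptive nonlinear control," *IEEE Trans. Automatic Control*, vol. 42, pp. 1488–1499, 1997.

[10] Y. Zhang and L. Guo, "A limit to the capability of feedback," *IEEE Trans. Automatic Control*, vol. 47, pp. 687–692, 2002.

[11] Z. Liu, "Fundamental limits of adaptive stabilization with an unknown growth exponent," arXiv:2609.02740, 2026.

[12] A. Teel and L. Praly, "Tools for semiglobal stabilization by partial state and output feedback," *SIAM J. Control Optim.*, vol. 33, pp. 1443–1488, 1995.

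[13] J.-P. Gauthier and I. Kupka, *Deterministic Observation Theory and Applications*, Ch. 6. Cambridge University Press, 2001.

[14] G. Kaliora, A. Astolfi, and L. Praly, "Norm estimators and global output feedback stabilization of nonlinear systems with ISS inverse dynamics," *IEEE Trans. Automatic Control*, vol. 51, pp. 493–498, 2006.

[15] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Automatic Control*, vol. 31, pp. 1097–1103, 1986.

[16] A. Levant, "Robust exact differentiation via sliding mode technique," *Automatica*, vol. 34, pp. 379–384, 1998.

[17] L. K. Vasiljevic and H. K. Khalil, "Error bounds in differentiation of noisy signals by high-gain observers," *Systems & Control Letters*, vol. 57, pp. 856–862, 2008.

[18] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.*, vol. 264, pp. 495–515, 1983.
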